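\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\allowdisplaybreaks
\begin{document}
\renewcommand{\thefootnote}{\fnsymbol{footnote}}

\begin{center}
{\LARGE\bfseries
A short proof of the rate of convergence of an over-parametrized
convolutional neural network image classifier}\footnote{Running title:
\textit{A short proof for over-parametrized CNNs}}

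\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\noindent
\textbf{Abstract}\\
Kohler, Krzy\.zak and Walter (2024) obtained a rate of convergence, free
of the image dimension, for an over-parametrized convolutional neural
network classifier trained by gradient descent. A short and
self-contained proof of their theorem is given. Translation invariance of
the uniform initialization is used to write a smoothed version of the
target function as the expectation of one weighted random subnetwork. A
variance computation then replaces both the multiscale construction of an
approximating network and the search for that network among the initial
weights. The same proof covers every H\"older exponent and needs only
$n^4$ parallel subnetworks.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}
An error bound for a neural network trained by gradient descent has to
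deal with approximation, optimization and generalization together. For
convolutional neural networks (CNNs) with average-pooling this was done
in Theorem 1 of Kohler, Krzy\.zak and Walter (2024). Their proof rests on
nine lemmas, and the hardest of these are imported from earlier papers on
feedforward networks.

Here we prove that theorem from scratch, for the same estimate and the
whole range of its parameters. The only tools are calculus and the
inequalities of Cauchy--Schwarz and Jensen.

\subsection{Image classification}
An image is a point of
$\X=[0,1]^{\{1,\dots,d_1\}\times\{1,\dots,d_2\}}$. We observe $n$
independent copies $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of a random pair
$(\bX,Y)\in\X\times\{0,1\}$, which is itself independent of this sample.
With the a posteriori probability $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$, the
smallest misclassification probability is attained by the Bayes
classifier $f^*=1_{\{\eta>1/2\}}$. A classifier $f_n$ computed from the
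sample is judged by its excess risk
\[
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}.
\]

Fix $\kappa\in\N$ with $\kappa\leq\min\{d_1,d_2\}$, and put
\[
d=\kappa^2 \quad\mbox{and}\quad I=\{0,\dots,\kappa-1\}^2.
\]
We regard each $\kappa\times\kappa$ patch $\bx_{(i,j)+I}$ of an image as
a point of $[0,1]^d$. For $g:[0,1]^d\to\R$ the average over all patches
is
\[
(\A g)(\bx)=\frac{1}{(d_1-\kappa+1)(d_2-\kappa+1)}
\sum_{i=1}^{d_1-\kappa+1}\;\sum_{j=1}^{d_2-\kappa+1}g(\bx_{(i,j)+I}).
\]
The following model is that of Kohler, Krzy\.zak and Walter (2024).

\begin{definition}
\normalfont
Let $0<p\leq1$. The function $\eta$ satisfies an \textbf{average-pooling
model of size $\kappa^2$ with smoothness constraint $p$} if $\eta=\A f$,
where $f:[0,1]^d\to\R$ is $(p,C)$--smooth for some $C>0$, that is,
\[
|f(z)-f(z')|\leq C\,\|z-z'\|^p \qquad (z,z'\in[0,1]^d).
\]
\end{definition}

\subsection{Convolutional neural networks}
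\label{se1sub3}
The networks have $L\geq2$ convolutional layers with activation function
$\sigma(x)=1/(1+e^{-x})$. Layer $r$ has $k_r$ channels, one bias per
channel, and filters of size $M_r\times M_r$. The output of layer $L$ is
averaged over all positions at which a window of size
$M_{L+1}\times M_{L+1}$ fits into the image. The theorem concerns the
parameters
\begin{equation}
\label{eq:top}
M_1=M_{L+1}=\kappa,\quad M_2=\dots=M_L=1,\quad
k_1=\dots=k_{L-1}=2\kappa^2,\quad k_0=k_L=1.
\end{equation}
At each of the averaged positions the first layer thus reads one complete
patch, and the later layers do not mix positions. The CNN therefore
computes $\A g_\theta$, where $g_\theta:\R^d\to(0,1)$ is the fully
connected network
\[
o^{(0)}=z,\qquad
o^{(r)}=\sigma\big(W^{(r)}o^{(r-1)}+b^{(r)}\big)\quad(r=1,\dots,L),\qquad
g_\theta(z)=o^{(L)}.
\]
Here $\sigma$ acts componentwise, $o^{(1)},\dots,o^{(L-1)}\in\R^{2d}$ and
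$o^{(L)}\in\R$. The rows of $W^{(r)}$ are the filters of layer $r$, and
$\theta$ is the vector of the entries of all $W^{(r)}$ and $b^{(r)}$. Its
length depends only on $\kappa$ and $L$.

\subsection{Main result}
The theorem of Kohler, Krzy\.zak and Walter (2024) bounds the excess risk
of the classifier of Section \ref{se2} by a constant times
\[
n^{-\frac{1}{2\kappa^2+2}+\epsilon}
\]
under the average-pooling model with $p\in[1/2,1]$. We obtain it as the
case $p=1/2$ of Theorem \ref{th1} below; see Corollary \ref{co1}.

The simplification comes from one observation. Translating the argument
of $g_\theta$ by $u$ amounts to replacing $b^{(1)}$ by
$b^{(1)}-W^{(1)}u$. This map preserves volume, and the initial weights
are uniformly distributed. So we need only one box of weights on which
$g_\theta$ is a bump at the origin. Averaging over this box gives a
kernel, averaging over its images gives the exact translates of the
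kernel, and the convolution of $f$ with the kernel becomes an expectation
with respect to the initialization. The precise shape of the bumps plays
no role. The parallel subnetworks form a Monte Carlo sample for this
expectation.

\subsection{Discussion of related results}
The original proof takes a multiscale approximation from Kohler and
Krzy\.zak (2022). It uses a sequence of grids, each shifted so that the
cell boundaries carry little mass, and it must be stable under
perturbation of all inner weights. One then shows that, with high
probability, each of $n^6$ prescribed subnetworks has a near copy among
the initial ones. Finally, a uniform deviation inequality from Gy\"orfi
et al.\ (2002) is applied twice: to the estimate, and to a comparison
network that moves with the gradient descent. Our proof has a single
scale, no cell boundaries and no exceptional event. Our comparison
network is independent of the data, so its expected empirical risk is
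computed exactly. Moreover, our approximation bound holds for each fixed
patch. The number of patches, which is a factor in Lemma 7 of Kohler,
Krzy\.zak and Walter (2024), therefore never enters the constants.

For feedforward networks, Drews and Kohler (2023) removed the penalty
term. Kohler (2026) and Kohler, Krzy\.zak and Molinero R\"omer (2026a,
2026b) obtained nearly optimal rates for general smoothness. These papers
also construct an approximating network and locate it in the
initialization. The last three require more width than (\ref{eq:top})
provides and a depth that grows with $d$.

Several of our ingredients are known. Sampling an integral representation
is Maurey's argument; see Barron (1993) and Rahimi and Recht (2008). For
shallow networks with random inner weights it was combined with a
convolution identity by Igelnik and Pao (1995), see also Needell et al.\
(2020), and with gradient descent by Braun et al.\ (2021). Forming a bump
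from $2d$ sigmoidal neurons is a standard device, which the original
proof also relies on. Our Lemma \ref{le4} is the argument of Lemma 1 in
Drews and Kohler (2023), adapted to the present number of steps.
Controlling an over-parametrized class through its derivatives is an idea
of Li, Gu and Ding (2021), used in the supremum norm by Kohler (2026).
Lemma \ref{le5} combines it with the counting argument of Kolmogorov and
Tikhomirov (1959) and the usual exponential bound for a finite class. Our
contribution is the translation argument for deep subnetworks in Lemma
\ref{le2} and the short proof to which it leads. All the known steps are
proved below as well.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator
norm of a matrix, and $\|\cdot\|_\infty$ for the maximum or supremum
norm. The unit vectors of $\R^d$ are $e_1,\dots,e_d$. For a multi-index
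$\beta$, $\partial^\beta$ is a partial derivative of order $|\beta|$.
Truncation to $[0,1]$ is denoted by $Ty=\min\{\max\{y,0\},1\}$. The
constants $c_2,\dots,c_6$ are numbered as in Kohler, Krzy\.zak and Walter
(2024).

\subsection{Outline}
Section \ref{se2} recalls the estimate, Section \ref{se3} states the
error bound, and Section \ref{se4} proves it.

\section{Definition of the estimate}
\label{se2}

The network is a linear combination of $K_n$ CNNs with parameters
(\ref{eq:top}). It has outer weights $\ba=(a_1,\dots,a_{K_n})$ and inner
weights $\bth=(\theta_1,\dots,\theta_{K_n})$. With $\bw=(\ba,\bth)$, it
computes
\[
f_\bw=\sum_{k=1}^{K_n}a_k\,\A g_{\theta_k}.
\]

Let $c_2,c_3,\tau>0$. Let $\Theta_0$ be the box of all $\theta$ for which
the entries of $W^{(1)}$ and $b^{(1)}$ have absolute value at most
$c_3(\log n)^2n^\tau$, and all other entries have absolute value at most
$c_2(\log n)^2$. Let $\mu$ be the uniform distribution on $\Theta_0$.
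Training starts from $\ba^{(0)}=0$ and from
$\theta_1^{(0)},\dots,\theta_{K_n}^{(0)}$ drawn from $\mu$, independently
of each other and of $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$.

The objective, with a constant $c_4\geq0$, is
\[
F_n(\bw)=\frac1n\sum_{i=1}^n|Y_i-f_\bw(\bX_i)|^2+c_4\|\ba\|^2.
\]
All weights, inner and outer, are updated by
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda_n\nabla F_n(\bw^{(t)})
\qquad(t=0,\dots,t_n-1).
\]
The classifier is $f_n(\bx)=1$ if $f_{\bw^{(t_n)}}(\bx)\geq1/2$, and
$f_n(\bx)=0$ otherwise.

\section{Main result}
\label{se3}

\begin{theorem}
\label{th1}
Let $d_1,d_2,\kappa\in\N$ with $\kappa\leq\min\{d_1,d_2\}$, let
$0<p\leq1$, and suppose that $\eta=\A f$ for a $(p,C)$--smooth function
$f$. Let $L\geq2$, $c_2,c_3,c_5,\rho>0$ and $c_4\geq0$. Suppose that
$K_n,L_n\in\N$ satisfy, for some $n_0\in\N$,
\begin{equation}
\label{eq:KL}
n^4\leq K_n\leq n^\rho\quad\mbox{and}\quad L_n\geq K_n^{3/2}
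\qquad(n\geq n_0).
\end{equation}
Let $f_n$ be the classifier of Section \ref{se2} with
\[
\lambda_n=\frac1{L_n},\qquad t_n=\lceil c_5(\log n)L_n\rceil,\qquad
\tau=\frac1{2p+\kappa^2}.
\]
Then for every $\epsilon>0$ and all $n$
\[
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
\leq c_6\,n^{-\frac{p}{2p+\kappa^2}+\epsilon},
\]
where $c_6$ depends only on
$\kappa,p,C,L,c_2,\dots,c_5,\rho,n_0$ and $\epsilon$.
\end{theorem}

\begin{corollary}[Kohler, Krzy\.zak and Walter (2024), Theorem 1]
\label{co1}
Let $\eta$ satisfy an average-pooling model of size $\kappa^2$ with
smoothness constraint $p\in[1/2,1]$. Let $f_n$ be the classifier of
Section \ref{se2} with $L\geq2$, $\tau=1/(1+\kappa^2)$, and $\lambda_n$,
$t_n$ as above. Suppose that $c_4>0$ and, for some $\rho>0$,
\[
\frac{K_n}{n^{2\kappa^2+7}}\to\infty,\qquad
\frac{K_n}{n^\rho}\to0,\qquad
L_n\geq(\log n)^{6L+2}K_n^{3/2},\qquad c_5\geq\frac1{2c_4}.
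\]
Then for every $\epsilon>0$ there is a constant $c_6$, independent of
$d_1$, $d_2$ and $n$, such that
\[
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
\leq c_6\,n^{-\frac1{2\kappa^2+2}+\epsilon}.
\]
\end{corollary}

\noindent
\textbf{Proof.} The cube $[0,1]^d$ has diameter $\kappa$, so $f$ is
$(1/2,C\sqrt\kappa)$--smooth. The hypotheses imply (\ref{eq:KL}) for some
$n_0$. Apply Theorem \ref{th1} with $p=1/2$. \hfill$\Box$

\medskip
\noindent
\textbf{Remark 1.} In Theorem \ref{th1} the required number of
subnetworks does not grow with $\kappa$. No relation between $c_4$ and
$c_5$ is needed, and the penalty may be omitted.

\medskip
\noindent
\textbf{Remark 2.} The proof bounds the expected $L_2$ error of
$Tf_{\bw^{(t_n)}}$ by a constant times $n^{-2p/(2p+\kappa^2)+\epsilon}$.
Apart from $\epsilon$, this is the minimax rate of Stone (1982) for
$(p,C)$--smooth regression functions of $\kappa^2$ variables.

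\section{Proofs}
\label{se4}

The letter $c$ denotes constants that depend only on the parameters
listed at the end of Theorem \ref{th1}, and hence not on $d_1$, $d_2$ or
$n$. We write
\[
A\lesssim B\quad\mbox{for}\quad A\leq c\,(\log n)^c\,B.
\]
Since the excess risk is at most one, we may assume that $n$ exceeds any
given constant of this kind. All lemmas are stated for such $n$ and under
the hypotheses of Theorem \ref{th1}. Put $h=n^{-\tau}$, so that
\begin{equation}
\label{eq:h}
\frac1{n\,h^d}=h^{2p}.
\end{equation}

\subsection{Auxiliary results}

For $u\in\R^d$ let $S_u\theta$ be the weight vector obtained from
$\theta$ by replacing $b^{(1)}$ with $b^{(1)}-W^{(1)}u$. The linear map
$S_u$ is triangular with unit diagonal, so it preserves Lebesgue measure,
and
\begin{equation}
\label{eq:shift}
g_{S_u\theta}(z)=g_\theta(z-u).
\end{equation}
Let $U=[-1,2]^d$. The first lemma provides the box of bumps.

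\begin{lemma}
\label{le1}
There is a box $Q$ of weight vectors such that $S_uQ\subseteq\Theta_0$
for all $u\in U$, $1/\mu(Q)\lesssim h^{-2d}$, and for all $\theta\in Q$
and $z\in\R^d$
\[
g_\theta(z)\geq\frac34\quad\mbox{if }\|z\|_\infty\leq\frac h{8d},
\qquad\qquad
g_\theta(z)\leq\frac1n\quad\mbox{if }\|z\|_\infty\geq h.
\]
\end{lemma}

\noindent
\textbf{Proof.} Let $B=4(1+\log n)$ and $\delta=1/(2d+1)$. The centre of
$Q$ is the following network. The $2d$ rows of $W^{(1)}$ are
$\pm(8d/h)e_j$, $j=1,\dots,d$, and all entries of $b^{(1)}$ equal $-5d$.
The input of the first neuron, that is, the argument of $\sigma$, is
\[
B\Big(\frac12-\sum_{s=1}^{2d}o_s^{(1)}\Big)\ \mbox{ in layer }2,
\qquad
B\Big(o_1^{(r-1)}-\frac12\Big)\ \mbox{ in each layer }r\geq3.
\]
All remaining weights are zero. Let $Q$ consist of all $\theta$ that
differ from the centre by at most $\delta/h$ in each entry of $W^{(1)}$
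and by at most $\delta$ in each other entry.

Let $\theta\in Q$ and $\xi=\|z\|_\infty/h$. The inputs of the neurons
differ from the expressions just given by at most
$\delta(d\xi+1)\leq\max\{1,\xi\}$ in layer 1, and by at most
$\delta(2d+1)=1$ in the later layers. Note that $B/4-1=\log n$.

If $\xi\leq1/(8d)$, every input in layer 1 is at most $2-5d$, so
$\sum_so_s^{(1)}\leq2d\,e^{2-5d}\leq1/4$. Successively for $r=2,\dots,L$
we get $o_1^{(r)}\geq\sigma(\log n)\geq3/4$.

If $\xi\geq1$, some input in layer 1 is at least $8d\xi-5d-\xi\geq2$, so
$\sum_so_s^{(1)}\geq\sigma(2)\geq3/4$. Successively for $r=2,\dots,L$ we
get $o_1^{(r)}\leq\sigma(-\log n)\leq1/n\leq1/4$.

For $u\in U$ the entries of $S_u\theta$ are bounded in absolute value by
$c/h$ in layer 1 and by $B+1$ elsewhere. Hence $S_uQ\subseteq\Theta_0$
for large $n$. Finally, the ratio of a side of $\Theta_0$ to the
corresponding side of $Q$ is $\lesssim1/h$ for the $2d$ entries of
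$b^{(1)}$, and $\lesssim1$ for all other entries. \hfill$\Box$

\medskip
The next lemma is the main step.

\begin{lemma}
\label{le2}
There is a vector $\ba^*$ of outer weights, which is a function of
$\bth^{(0)}$ and does not depend on the sample, such that
$\bw^*=(\ba^*,\bth^{(0)})$ satisfies
\[
\EXP\|\ba^*\|^2\lesssim h^{8p}\qquad\mbox{and}\qquad
\sup_{\bx\in\X}\EXP|f_{\bw^*}(\bx)-\eta(\bx)|^2\lesssim h^{2p}.
\]
\end{lemma}

\noindent
\textbf{Proof.} Any two values of $f$ differ by at most $C\kappa$, and
$\eta(\bx)\in[0,1]$ is an average of values of $f$. Hence
$\|f\|_\infty\leq1+C\kappa$. Extend $f$ to $\R^d$ by composing it with
the Euclidean projection onto $[0,1]^d$. This preserves the bound and the
$(p,C)$--smoothness. Put $q=\mu(Q)$ and
\[
\varphi(v)=\int_Qg_\theta(v)\,\mu(d\theta),\qquad
J=\int_{[-h,h]^d}\varphi(v)\,dv,\qquad
\alpha(\theta)=\frac1J\int_Uf(u)\,1_{S_uQ}(\theta)\,du.
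\]
We have $\varphi\geq0$, and Lemma \ref{le1} gives
\begin{equation}
\label{eq:J}
J\geq\frac{3q}4\Big(\frac h{4d}\Big)^d
\qquad\mbox{and}\qquad
\varphi(v)\leq\frac qn\quad\mbox{for }\|v\|_\infty\geq h.
\end{equation}

Let $u\in U$. Since $S_u$ preserves volume and $Q$ and $S_uQ$ both lie in
$\Theta_0$, we have $\mu(S_uQ)=q$ and, by (\ref{eq:shift}),
$\int_{S_uQ}g_\theta(z)\,\mu(d\theta)=\varphi(z-u)$. Fubini's theorem
yields
\[
\bar f(z):=\int\alpha(\theta)\,g_\theta(z)\,\mu(d\theta)
=\frac1J\int_Uf(u)\,\varphi(z-u)\,du.
\]
For $z\in[0,1]^d$ the cube $z+[-h,h]^d$ lies in $U$, and
$u\mapsto\varphi(z-u)/J$ is a probability density on this cube. Splitting
the integral accordingly and using (\ref{eq:J}) and (\ref{eq:h}), we get
\begin{equation}
\label{eq:bias}
|\bar f(z)-f(z)|\leq C(\kappa h)^p+\frac{3^d\|f\|_\infty\,q}{nJ}
\leq c\,h^p+\frac c{nh^d}\lesssim h^p.
\end{equation}
The Cauchy--Schwarz inequality in $u$ and Lemma \ref{le1} give
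\[
\int\alpha^2\,d\mu
\leq\frac{3^d\|f\|_\infty^2}{J^2}\int_U\mu(S_uQ)\,du
\leq\frac c{q\,h^{2d}}\lesssim h^{-4d}.
\]

Now set $a_k^*=\alpha(\theta_k^{(0)})/K_n$. As $K_n\geq n^4$,
\[
\EXP\|\ba^*\|^2=\frac1{K_n}\int\alpha^2\,d\mu\lesssim(nh^d)^{-4}=h^{8p}.
\]
The sum $g^*(z)=\sum_ka_k^*g_{\theta_k^{(0)}}(z)$ is an average of $K_n$
independent and identically distributed terms. Its mean is $\bar f(z)$,
and its variance is at most
$K_n^{-1}\int\alpha^2\,d\mu\lesssim h^{8p}$. Together with
(\ref{eq:bias}) this shows $\EXP|g^*(z)-f(z)|^2\lesssim h^{2p}$,
uniformly in $z\in[0,1]^d$. It remains to take expectations in Jensen's
inequality
\[
|f_{\bw^*}-\eta|^2=|\A(g^*-f)|^2\leq\A\big(|g^*-f|^2\big).
\]
\hfill$\Box$

\medskip
Optimization and generalization both rest on the following derivative
bounds. Let $\Theta$ be the convex set of all $\theta$ within Euclidean
distance $\log n$ of $\Theta_0$, and let
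\[
\W=\{(\ba,\bth)\,:\,\|\ba\|\leq\log n,\
\theta_1,\dots,\theta_{K_n}\in\Theta\}.
\]
This set is not random, and it contains the ball of radius $\log n$
around $\bw^{(0)}$.

\begin{lemma}
\label{le3}
Uniformly in $\theta\in\Theta$ and $z\in[0,1]^d$, and with constants that
may also depend on the order of the derivative,
\[
|\partial_\theta^\beta g_\theta(z)|\lesssim1
\qquad\mbox{and}\qquad
|\partial_z^\beta g_\theta(z)|\lesssim h^{-|\beta|}.
\]
\end{lemma}

\noindent
\textbf{Proof.} Regard the outputs $o_s^{(r)}\in(0,1)$, $r\geq1$, as
functions of $y=W^{(1)}z+b^{(1)}$ and of the vector $\vartheta$ of the
weights in layers $2,\dots,L$. Since $\sigma'=\sigma(1-\sigma)$,
induction on $r$ shows that their first partial derivatives are
polynomials in $\vartheta$ and the outputs. By the product rule the same
holds for derivatives of every order. These polynomials do not depend on
$n$, and $\|\vartheta\|_\infty\lesssim1$. So each derivative of $o^{(L)}$
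with respect to $(y,\vartheta)$ is $\lesssim1$ in absolute value. Both
claims follow by the chain rule, because $y$ is linear in
$(W^{(1)},b^{(1)})$ with coefficients in $[0,1]$, and affine in $z$ with
coefficients of absolute value $\lesssim1/h$. \hfill$\Box$

\begin{lemma}
\label{le4}
For every sample and every initialization we have $\bw^{(t_n)}\in\W$ and
\[
F_n(\bw^{(t_n)})-F_n(\ba,\bth^{(0)})\lesssim\|\ba\|+\frac1n
\qquad\mbox{for all }\ba\in\R^{K_n}.
\]
\end{lemma}

\noindent
\textbf{Proof.} Let $\bw\in\W$. The $k$-th summand of $f_\bw(\bx)$
depends only on the block $(a_k,\theta_k)$, whose length is fixed. By
Lemma \ref{le3} its first and second derivatives are $\lesssim1$ in
absolute value. Hence $|f_\bw(\bx)|$ and $\|\nabla_\bw f_\bw(\bx)\|$ are
$\lesssim\sqrt{K_n}$, and the block diagonal matrix
$\nabla_\bw^2f_\bw(\bx)$ has norm $\lesssim1$. The loss $|f_\bw-y|^2$ has
gradient $2(f_\bw-y)\nabla f_\bw$ and Hessian
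$2\nabla f_\bw\nabla f_\bw^\top+2(f_\bw-y)\nabla^2f_\bw$. Adding the
penalty, we find $\|\nabla F_n\|+\|\nabla^2F_n\|\lesssim K_n$. Since
$L_n\geq n^2K_n$, it follows that
\begin{equation}
\label{eq:smooth}
\|\nabla F_n\|\leq L_n\quad\mbox{and}\quad\|\nabla^2F_n\|\leq L_n
\qquad\mbox{on }\W.
\end{equation}

Put $D_t=\|\bw^{(t+1)}-\bw^{(t)}\|^2$. We show by induction that
\begin{equation}
\label{eq:desc}
D_t\leq2\lambda_n\big(F_n(\bw^{(t)})-F_n(\bw^{(t+1)})\big)
\qquad(0\leq t<t_n).
\end{equation}
Suppose this holds for all indices below some $t\leq t_n$. As $F_n\geq0$
and $F_n(\bw^{(0)})\leq1$, we have $\sum_{s<t}D_s\leq2\lambda_n$. By
Cauchy--Schwarz,
\begin{equation}
\label{eq:move}
\|\bw^{(t)}-\bw^{(0)}\|\leq\sqrt{2\lambda_nt_n}
\leq\sqrt{2c_5\log n+2}\leq(\log n)-1.
\end{equation}
If $t<t_n$, the next step has length at most one by (\ref{eq:smooth}), so
the segment from $\bw^{(t)}$ to $\bw^{(t+1)}$ lies in $\W$. Taylor's
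formula gives $F_n(\bw^{(t+1)})\leq F_n(\bw^{(t)})-L_nD_t+L_nD_t/2$,
which is (\ref{eq:desc}). Thus (\ref{eq:move}) holds for all $t\leq t_n$,
we have $\bw^{(t_n)}\in\W$, and $F_n(\bw^{(t)})$ is nonincreasing in $t$.

Now fix $\ba$. Since $F_n(\bw^{(t_n)})\leq1$, we may assume
$\|\ba\|\leq1$ and $F_n(\ba,\bth^{(0)})\leq1$. The function $F_n$ is
convex in the outer weights, so
\begin{align*}
2\lambda_n\big(F_n(\bw^{(t)})-F_n(\ba,\bth^{(t)})\big)
&\leq2\,\langle\ba^{(t)}-\ba^{(t+1)},\,\ba^{(t)}-\ba\rangle\\
&\leq\|\ba^{(t)}-\ba\|^2-\|\ba^{(t+1)}-\ba\|^2+D_t.
\end{align*}
Sum over $t<t_n$. Monotonicity, $\ba^{(0)}=0$, $2\lambda_nt_n\geq1$ and
$t_n\geq n$ yield
\begin{equation}
\label{eq:conv}
F_n(\bw^{(t_n)})-\max_{t<t_n}F_n(\ba,\bth^{(t)})
\leq\frac{\|\ba\|^2+2\lambda_n}{2\lambda_nt_n}\leq\|\ba\|+\frac1n.
\end{equation}
By Lemma \ref{le3}, Cauchy--Schwarz and (\ref{eq:move}),
\[
\zeta_t:=\|f_{(\ba,\bth^{(t)})}-f_{(\ba,\bth^{(0)})}\|_\infty
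\lesssim\sum_{k=1}^{K_n}|a_k|\,\|\theta_k^{(t)}-\theta_k^{(0)}\|
\leq\|\ba\|\log n.
\]
Expanding the squares and using $F_n(\ba,\bth^{(0)})\leq1$, we obtain
\[
F_n(\ba,\bth^{(t)})-F_n(\ba,\bth^{(0)})\leq2\zeta_t+\zeta_t^2
\lesssim\|\ba\|.
\]
Together with (\ref{eq:conv}) this proves the lemma. \hfill$\Box$

\medskip
The last lemma compares the $L_2$ error with the empirical risk. For
measurable $m:\X\to[0,1]$ put
\[
\Delta(m)=\int|m-\eta|^2\,d\PROB_\bX
-\frac2n\sum_{i=1}^n\big(|Y_i-m(\bX_i)|^2-|Y_i-\eta(\bX_i)|^2\big).
\]
Note that $|\Delta(m)-\Delta(\tilde m)|\leq6\|m-\tilde m\|_\infty$. In
particular $\Delta(Tf_\bw)$ is continuous in $\bw$, so the supremum below
is measurable.

\begin{lemma}
\label{le5}
We have $\;\EXP\sup_{\bw\in\W}\Delta(Tf_\bw)\lesssim h^{2p}\,n^\epsilon$.
\end{lemma}

\noindent
\textbf{Proof.} We first pass to a finite class. Let $\gamma=\epsilon/d$
and $\nu=\lceil(\rho+1)/\gamma\rceil$. For $\bw\in\W$ we have
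$f_\bw=\A g$ with $g=\sum_ka_kg_{\theta_k}$, and by Lemma \ref{le3}
\[
|\partial^\beta g(z)|\lesssim n^\rho h^{-|\beta|}
\qquad(z\in[0,1]^d,\ |\beta|\leq\nu).
\]
Divide $[0,1]^d$ into $N=\lceil n^\gamma/h\rceil^d$ congruent cubes.
Assign to $g$ the list of the integers
$\lfloor n\,\partial^\beta g(z)\rfloor$, where $|\beta|<\nu$ and $z$ runs
through the centres of the cubes. A list has at most $\nu^dN$ entries,
each of which takes at most $n^c$ values. If $g$ and $\tilde g$ have the
same list, Taylor's formula on each cube gives
\[
\sup_{z\in[0,1]^d}|g(z)-\tilde g(z)|
\lesssim\frac1n+n^\rho h^{-\nu}(hn^{-\gamma})^\nu\leq\frac2n.
\]
Choose one $g$ for each list that occurs, and let $\F$ be the nonrandom
set of the corresponding functions $T\A g$. Neither $\A$ nor $T$
increases supremum distances, so
\begin{equation}
\label{eq:net}
\sup_{\bw\in\W}\Delta(Tf_\bw)-\max_{m\in\F}\Delta(m)\lesssim\frac1n
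\qquad\mbox{and}\qquad
\log|\F|\lesssim N\lesssim n^\epsilon h^{-d}.
\end{equation}

Fix $m\in\F$, and put $v=\int|m-\eta|^2\,d\PROB_\bX$ and
\[
Z=|Y-m(\bX)|^2-|Y-\eta(\bX)|^2
=\big(\eta(\bX)-m(\bX)\big)\big(2Y-m(\bX)-\eta(\bX)\big).
\]
Then $|Z|\leq1$, $\EXP Z=v$ and $\EXP Z^2\leq4v$. Since
$e^{-x}\leq1-x+x^2$ for $|x|\leq1$, we have
$\EXP e^{-Z/8}\leq1-v/16\leq e^{-v/16}$. By independence,
\[
\EXP e^{n\Delta(m)/16}=e^{nv/16}\big(\EXP e^{-Z/8}\big)^n\leq1.
\]
Jensen's inequality now gives
\[
\EXP\max_{m\in\F}\Delta(m)
\leq\frac{16}n\log\sum_{m\in\F}\EXP e^{n\Delta(m)/16}
\leq\frac{16\log|\F|}n,
\]
and the lemma follows from (\ref{eq:net}) and (\ref{eq:h}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

Let $m_n=Tf_{\bw^{(t_n)}}$ and
$R_n=\frac1n\sum_{i=1}^n|Y_i-\eta(\bX_i)|^2$, and take $\bw^*$ from Lemma
\ref{le2}. Truncation does not increase the distance to $Y_i\in\{0,1\}$,
the penalty is nonnegative, and $\bw^{(t_n)}\in\W$. Therefore
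\[
\int|m_n-\eta|^2\,d\PROB_\bX
\leq\sup_{\bw\in\W}\Delta(Tf_\bw)
+2\big(F_n(\bw^{(t_n)})-F_n(\bw^*)\big)
+2\big(F_n(\bw^*)-R_n\big).
\]
The \textit{first term} has expectation $\lesssim h^{2p}n^\epsilon$ by
Lemma \ref{le5}. For the \textit{second term}, Lemmas \ref{le4} and
\ref{le2} give
\[
\EXP\{F_n(\bw^{(t_n)})-F_n(\bw^*)\}
\lesssim\EXP\|\ba^*\|+\frac1n\lesssim h^{2p}.
\]
In the \textit{third term}, $\bw^*$ is independent of the sample, so by
Lemma \ref{le2}
\[
\EXP\{F_n(\bw^*)-R_n\}
=\int\EXP|f_{\bw^*}(\bx)-\eta(\bx)|^2\,\PROB_\bX(d\bx)
+c_4\,\EXP\|\ba^*\|^2\lesssim h^{2p}.
\]
Hence $\EXP|m_n(\bX)-\eta(\bX)|^2\lesssim h^{2p}n^\epsilon$.

If $f_n(\bx)\neq f^*(\bx)$, then $1/2$ lies between $m_n(\bx)$ and
$\eta(\bx)$. Conditioning on $\bX$, the sample and the initialization, we
conclude
\begin{align*}
\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
&=\EXP\big\{|2\eta(\bX)-1|\,1_{\{f_n(\bX)\neq f^*(\bX)\}}\big\}\\
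&\leq2\,\EXP|m_n(\bX)-\eta(\bX)|\;\lesssim\;h^pn^{\epsilon/2}.
\end{align*}
The logarithmic factor is at most $c\,n^{\epsilon/2}$, and
$h^p=n^{-p/(2p+\kappa^2)}$. This proves the theorem. \hfill$\Box$

\end{document}
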